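# Optimal Control of Driftless Systems Within a Polynomial Factor: Globally on Simply Connected Nilpotent Lie Groups, Locally in General

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a linear system, one Gramian gives the minimum cost of reaching any target and a control that attains it. We prove a counterpart for controllable driftless left-invariant systems on a Lie group of dimension $n$. An explicit Gramian determines the minimum cost of each target up to a factor that is polynomial in $n$ and independent of the system and the target. An initial trajectory, computed in polynomially many arithmetic and group operations, makes a Newton iteration converge quadratically to a control within such a factor of the global optimum. These results hold for all targets on simply connected nilpotent groups of any step. On other connected groups with no central circle, they hold within an explicit radius. The same construction gives a local ball–box theorem for arbitrary smooth bracket-generating driftless systems, with a constant polynomial in the state dimension, the number of inputs, and the step.

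**Index Terms**—Ball–box theorem, controllability Gramian, Lie groups, Newton's method, nonholonomic systems, optimal control, projection operator approach.

## I. INTRODUCTION

Steering a system to a given state at least cost is a basic problem of control theory. In the linear case the controllability Gramian solves it. In the nonlinear case one usually relies on local optimization. The projection operator approach of Hauser [1], extended to Lie groups by Saccon, Hauser, and Aguiar [2], improves a given trajectory by solving a linear quadratic problem at each iteration. Convergence results for related geometric methods appear in [3], [4].

This local theory does not say where to start, or how the result compares with the global optimum. Both questions are acute for underactuated driftless systems, whose linearization at rest is not controllable.

Sub-Riemannian geometry gives a qualitative answer. The ball–box theorem [5], [6] estimates the minimum cost by Lie brackets, and the methods of [7], [8] construct steering controls. The constants in these results depend on the system or are left unspecified. Uniform estimates are known under bounds on the brackets [9], and for all left-invariant metrics on $SU(2)$ [10]. The usual commutator construction spends $3\cdot2^{s-1}-2$ control pieces on one bracket of depth $s$, and then has to correct the higher-order errors that it creates. We know of no earlier estimate or algorithm whose loss is polynomial in the dimension for arbitrary step.

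This paper provides both. For systems with $n$ states, $m$ inputs, and nilpotency step $s$, the loss is
$$O\big(n^3\sqrt m\,s^3\log^4(2nms)\big),$$
with an absolute implied constant. The comparison is with the optimal cost of the individual target.

The main idea is a choice of weights. Travel along a word $g$, apply an input $X_i$ briefly, and return along the same word. This moves the state in the direction $\mathrm{Ad}_gX_i$. We give this direction a weight that decays exponentially in the *square root* of the length of $g$. The weighted directions are then closed under brackets up to a polynomial factor, and only words of polynomial length matter. A basis of such directions defines a closed trajectory whose Newton basin contains a whole cost ball.

Several ingredients come from earlier work. Linearizing along a closed trajectory is Coron's return method [11], and Sontag [12] used generic loops for iterative steering. Frames of maximal determinant are central to [5]. We compute them by the exchange method of [13]. Our Gramian is a truncated bilinear reachability Gramian [14] for the adjoint representation. Quadratic growth of word length is familiar from the balanced commutators of the Solovay–Kitaev algorithm [15]. The weighted closure property and the resulting polynomial bounds are, to our knowledge, new.

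Section II states the results and the algorithm. Section III proves the lower bound on the cost. Section IV studies weighted loops, Section V constructs the initial trajectory, and Section VI analyzes the Newton iteration. Section VII treats general vector fields. An example is given in Section VIII and conclusions in Section IX. The Appendix contains two estimates for the logarithm of a curve.

## II. STEERING BY THE PROJECTION OPERATOR APPROACH

### A. Review of the Approach

Let $G$ be a connected Lie group of dimension $n$, with Lie algebra $\mathfrak g$ and identity $e$. Consider
$$\dot g=g\,Bu=g\sum_{i=1}^m u_iX_i,\qquad g(0)=e, \tag{1}$$
where $X_1,\dots,X_m$ are linearly independent and generate $\mathfrak g$. The *length* of a control is $\int|u|\,dt$, with $|\cdot|$ the Euclidean norm. Let $d(g_f)$ be the infimum of the lengths of the controls that end at $g_f$. The minimum time under $|u|\le1$ is $d(g_f)$, and the minimum energy on $[0,T]$ is $d(g_f)^2/T$. A positive definite input weight can be absorbed in $B$.

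The method of [2] chooses a direction $(z,v)$ satisfying the left-trivialized linearization
$$\dot z=-\mathrm{ad}_{Bu}\,z+Bv,\qquad z(0)=0.$$
It moves along this direction by the exponential map and projects the result onto the trajectories. With zero feedback gain and unit step, the update is the trajectory with input $u+v$. The Gauss–Newton model of the terminal error vanishes when
$$z(T)=\log\big(g(T)^{-1}g_f\big).$$
We use this form of the iteration, with $v$ restricted to a suitable $n$-dimensional space.

### B. Notation and Definitions

**1) The logarithm.** We assume that *the center of $G$ contains no circle*. This holds for simply connected nilpotent groups, $SO(3)$, $SE(3)$, and $SU(N)$.

Let $\mathfrak g_\pi$ be the set of $Z$ such that $\mathrm{ad}_Z$ has spectral radius less than $\pi$. The exponential map is injective on $\mathfrak g_\pi$. Indeed, $\exp Z=\exp Z'$ gives $\mathrm{ad}_Z=\mathrm{ad}_{Z'}$. Then $Z-Z'$ is central and $\exp(Z-Z')=e$, so $Z=Z'$. We write $\log$ for the inverse map.

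**2) The Gramian.** Fix a basis of $\mathfrak g$. On symmetric matrices define
$$\Phi(S)=\sum_i \mathrm{ad}_{X_i}\,S\,\mathrm{ad}_{X_i}^T .$$

- If $\mathfrak g$ is nilpotent, let $s$ be its step and put $R_0=\infty$.
- Otherwise, put $s=n(n+1)/2$ and $R_0=(s\lambda)^{-1/2}$, where $\lambda>0$ is the spectral radius of $\Phi$.

For a multi-index $w=(i_1,\dots,i_k)$, write $|w|=k$ and $X_w=\mathrm{ad}_{X_{i_1}}\cdots\mathrm{ad}_{X_{i_{k-1}}}X_{i_k}$. The Gramian at radius $R>0$ is
$$W(R)=\sum_{k=1}^sR^{2k}\Phi^{k-1}(BB^T)=\sum_{|w|\le s}R^{2|w|}X_wX_w^T. \tag{2}$$
It is positive definite, since the brackets of depth at most $s$ span $\mathfrak g$. The first expression computes it without listing the brackets. Define
$$\|Z\|_R=\big(Z^TW(R)^{-1}Z\big)^{1/2},\qquad \rho(Z)=\inf\{R>0:\|Z\|_R\le1\}.$$
The unit ball of $\|\cdot\|_R$ is
$$\mathcal B_R=\Big\{\sum_{|w|\le s}c_wR^{|w|}X_w:\ \sum_w c_w^2\le1\Big\}. \tag{3}$$
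Induced operator norms are denoted by the same symbol as the norm. The absolutely convex hull is denoted by $\mathrm{aco}$.

**3) Constants.** Let $J$ be the least positive integer such that, with $\kappa=2J(1+\ln J)$,
$$2^J\ge4\big(32\,n\kappa\sqrt m\,J^2\big)^s. \tag{4}$$
Then $s\le J=O(s\log(2nms))$. Put
$$\Gamma=1088\,n^3\sqrt m\,(\kappa+1)J^2=O\big(n^3\sqrt m\,s^3\log^4(2nms)\big). \tag{5}$$
For (1), this is $O(n^{6.5}\log^4 2n)$ in the nilpotent case and $O(n^{9.5}\log^4 2n)$ in general.

An *operation* is an arithmetic operation or comparison on real numbers, or an evaluation of the group product, the inverse, $\exp$, $\log$, or $\mathrm{Ad}$.

### C. Main Results and Algorithm

**Theorem 2.1 (Cost of a Target):** If $\Gamma\rho(Z)\le R_0$, then
$$\tfrac18\,\rho(Z)\le d(\exp Z)\le\Gamma\rho(Z).$$
Every $g$ with $8\Gamma d(g)<R_0$ equals $\exp Z$ for such a $Z$. In particular, the estimate covers every target on a simply connected nilpotent group.

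**Theorem 2.2 (Steering):** Let $\sigma>0$ satisfy $\Gamma\sigma\le R_0$. In a number of operations polynomial in $n$, one can construct a family of controls $u_a$, affine in $a\in\mathbb R^n$, with endpoints $F(a)$ and the following properties.

1. $F(0)=e$, and each $u_a$ has at most $N=n(2J^2+1)$ constant pieces.
2. For every $g_f=\exp Z$ with $\rho(Z)\le\sigma$, the iteration below converges to a point $a_*$ with $F(a_*)=g_f$. Its residuals satisfy $\|E_i\|_R\le4^{-2^i}$, where $R=\Gamma\sigma/n$.
3. The controls of all iterates, and $u_{a_*}$, have length at most $\Gamma\sigma$.

**Algorithm (Newton method from a frame of loops)**

> **given** $\sigma$ and $g_f$
> construct the frame and the family $u_a$ (Section V), and set $a^0=0$
> **for** $i=0,1,2,\dots$
> &emsp; $E_i=\log\big(F(a^i)^{-1}g_f\big)$ (residual)
> &emsp; solve $F(a^i)^{-1}DF(a^i)\,h=E_i$ (search direction)
> &emsp; $a^{i+1}=a^i+h$ (update)
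> **end**

The initial trajectory depends on the scale $\sigma$ but not on the target.

To choose $\sigma$, note that $t^{-s}\|Z\|_R\le\|Z\|_{tR}\le t^{-1}\|Z\|_R$ for $t\ge1$. If $b$ is the norm of $Z\ne0$ at radius one, then $\rho(Z)$ lies between $b$ and $b^{1/s}$. Bisection on $\log R$ finds $\sigma\in[\rho(Z),2\rho(Z)]$ in $O(\log(2+|\log b|))$ steps. When $2\Gamma\rho(Z)\le R_0$, the resulting control has length at most $16\Gamma d(g_f)$. Any later descent that keeps the endpoint fixed preserves this guarantee.

The third result needs no group structure. Consider $\dot x=\sum_{i=1}^m u_if_i(x)$ on a manifold of dimension $n$, and let $d_0(x)$ be the infimum of the lengths of controls from $x_0$ to $x$. Define the brackets $f_w$ as above. With $\exp$ denoting the time-one flow, put
$$\rho_0(x)=\inf\Big\{R>0:\ x=\exp\Big(\sum_{|w|\le s}c_wR^{|w|}f_w\Big)(x_0)\ \text{ for some } c \text{ with } \sum_w c_w^2\le1\Big\}.$$

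**Theorem 2.3 (Polynomial Ball–Box Theorem):** Suppose that the $f_i$ are smooth and that their brackets of depth at most $s$ span the tangent space at $x_0$. Then, with $\Gamma$ given by (5),
$$\tfrac18\,\rho_0(x)\le d_0(x)\le\Gamma\rho_0(x)$$
for all $x$ in a neighborhood of $x_0$. The neighborhood depends on the vector fields.

Here $n$ is the dimension of the state space. The Lie algebra generated by the $f_i$ may be infinite dimensional.

## III. THE GRAMIAN AND THE LOWER BOUND

**Proposition 3.1:** If $R\le R_0$, then for every $u\in\mathbb R^m$,
$$\|Bu\|_R\le|u|/R,\qquad \|\mathrm{ad}_{Bu}\|_R\le2|u|/R.$$

*Proof:* The first bound follows from $W(R)\succeq R^2BB^T$. Write $W=W(R)$ and $W_k=R^{2k}\Phi^{k-1}(BB^T)\succeq0$. Then
$$R^2\Phi(W)=W-W_1+W_{s+1}.$$
In the nilpotent case, $W_{s+1}=0$. Otherwise, $R^2\Phi$ acts on a space of dimension $s$ and has spectral radius at most $1/s$. The Cayley–Hamilton theorem gives
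$$W_{s+1}=\sum_{k=1}^s\alpha_kW_k,\qquad \sum_k|\alpha_k|\le(1+1/s)^s-1\le2.$$
In both cases $R^2\Phi(W)\preceq3W$. By the Cauchy–Schwarz inequality,
$$R^2\,\mathrm{ad}_{Bu}W\mathrm{ad}_{Bu}^T\preceq|u|^2R^2\Phi(W)\preceq3|u|^2W,$$
which implies the second bound. ∎

**Proposition 3.2:** If a control of length $\ell>0$ ends at $g$ and $8\ell\le R_0$, then $g=\exp Z$ with $Z\in\mathfrak g_\pi$ and $\|Z\|_{8\ell}\le1/4$.

*Proof:* Take $R=8\ell$. By Proposition 3.1, $\int\|\mathrm{ad}_{Bu}\|_R\,dt\le1/4$ and $\int\|Bu\|_R\,dt\le1/8$. Apply Lemma A.1(a). ∎

## IV. LOOPS AND THEIR BRACKETS

Fix $\sigma>0$ with $\Gamma\sigma\le R_0$, and put
$$r=136\,n^2\sqrt m\,(\kappa+1)\,\sigma,\qquad R=8J^2r=\Gamma\sigma/n,\qquad x_i=rX_i. \tag{6}$$
By Proposition 3.1,
$$\|x_i\|_R\le\frac1{8J^2},\qquad \|\mathrm{ad}_{x_i}\|_R\le\frac1{4J^2}. \tag{7}$$
In this section $n$ enters only as a number in (4), (6), and (10). It need not be the dimension of $\mathfrak g$ when $\mathfrak g$ is nilpotent. Section VII uses this freedom.

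**Definition 4.1:** A *letter* is an element $\exp(tx_i)$ with $|t|\le1$. A *loop of level* $k\ge1$ is a pair $(g,i)$, where $g$ is a word of at most $k^2$ letters and $i$ is an input index. Its *vector* is
$$Y=2^{-k}\mathrm{Ad}_gx_i.$$

A letter is produced by a constant control of length at most $r$. Since
$$\exp(aY)=g\exp(a2^{-k}x_i)\,g^{-1}, \tag{8}$$
the element $\exp(aY)$ is produced by at most $2k^2+1$ letters when $|a|\le1$. By (7), a word of at most $4J^2$ letters has $\|\mathrm{Ad}_g\|_R\le\exp(1)<3$. Hence
$$\|Y\|_R\le2^{-k}\quad\text{for every loop of level } k\le2J. \tag{9}$$

### A. Brackets of Loops

For $p=\pm1,\dots,\pm J$, put
$$t_p=\frac pJ,\qquad \gamma_p=\frac{(-1)^{p+1}J\,(J!)^2}{p\,(J-p)!\,(J+p)!}.$$
These are the central difference weights, obtained by differentiating the Lagrange interpolation formula. They satisfy $\sum_p\gamma_pP(t_p)=P'(0)$ for polynomials $P$ of degree at most $2J$. Also $\sum_p|\gamma_p|\le2J\sum_{p=1}^J1/p\le\kappa$.

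Define
$$D_i=\sum_p\gamma_p\,\mathrm{Ad}_{\exp(t_px_i)}.$$
Expanding the exponentials and using (7), we obtain
$$\|D_i-\mathrm{ad}_{x_i}\|_R\le\kappa\sum_{q>2J}4^{-q}\le\kappa\,16^{-J}\le2^{-J}.$$

Let $(g,i)$ and $(g',i')$ be loops of levels $j\le k$. Their *composites* are the pairs
$$\big(g\exp(t_px_i)\,g^{-1}g',\ i'\big),\qquad p=\pm1,\dots,\pm J.$$
Each word has at most $2j^2+1+k^2$ letters. This is at most $(j+k)^2$, because $j^2+1\le2jk$. We therefore regard the composites as loops of level $j+k$.

**Proposition 4.1:** Let $Y,Y'$ be the vectors of loops of levels $j\le k\le J$, and let $Y''_p$ be the vectors of their composites. Then
$$\Big\|[Y,Y']-\sum_p\gamma_pY_p''\Big\|_R\le2^{-J}.$$

*Proof:* We have
$$[Y,Y']=2^{-j-k}\,\mathrm{Ad}_g\,\mathrm{ad}_{x_i}\,\mathrm{Ad}_{g^{-1}g'}\,x_{i'}.$$
Replacing $\mathrm{ad}_{x_i}$ by $D_i$ gives $\sum_p\gamma_pY_p''$. The two adjoint operators involve at most $3J^2$ letters in total, so the product of their norms is less than $3$. The error is at most $3\cdot2^{-J}\|x_{i'}\|_R\le2^{-J}$. ∎

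This is the reason for the weights. The shorter word is traversed twice in a composite, yet the levels add and the weights multiply.

### B. Short Loops Absorb Long Ones

Let $S_1=\{x_1,\dots,x_m\}$. For $k<s$, form
$$T_k=S_k\cup\{\mathrm{Ad}_{\exp(t_px_i)}V:\ V\in S_k,\ \text{all } p,i\},$$
and choose any $S_{k+1}\subset T_k$ such that
$$T_k\subset2n\,\mathrm{aco}\,S_{k+1}. \tag{10}$$
Each element of $S_s$ has the form $\mathrm{Ad}_gx_i$ with fewer than $s$ letters. We call the corresponding loops of level $s$ the *seeds*. Their vectors form the set $2^{-s}S_s$.

**Proposition 4.2:** $2^{-J}\mathcal B_R\subset\mathrm{aco}(2^{-s}S_s)$.

*Proof:* For $w=(i_1,\dots,i_k)$ with $k\le s$, put
$$x_w=r^kX_w,\qquad \tilde x_w=D_{i_1}\cdots D_{i_{k-1}}x_{i_k}.$$
Repeated use of (10) gives $\tilde x_w\in(2n\kappa)^s\,\mathrm{aco}\,S_s$. Both $D_i$ and $\mathrm{ad}_{x_i}$ have norm at most one, so telescoping gives $\|x_w-\tilde x_w\|_R\le s2^{-J}$.

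By (3), each element of $\mathcal B_R$ is a combination of the $x_w$ whose coefficients have absolute sum at most
$$\sum_{k=1}^s(8J^2\sqrt m)^k\le H:=2(8J^2\sqrt m)^s.$$
Consequently,
$$\mathcal B_R\subset H(2n\kappa)^s\,\mathrm{aco}\,S_s+Hs2^{-J}\mathcal B_R.$$
Condition (4) reads $2^J\ge2H(4n\kappa)^s$. In particular, $Hs2^{-J}\le1/2$. Comparing support functions, we conclude that
$$\mathcal B_R\subset2H(2n\kappa)^s\,\mathrm{aco}\,S_s\subset2^J\,\mathrm{aco}(2^{-s}S_s).\qquad∎$$

By (9), the vector of every loop of level between $J$ and $2J$ thus lies in the absolutely convex hull of the seed vectors.

### C. The Size of a Target

**Proposition 4.3:** Suppose that a norm on $\mathfrak g$ satisfies $\|[V,V']\|\le K\|V\|\|V'\|$ and $\|x_i\|\le b$. Suppose also that $q=bK\sqrt m\,\sigma/r<1$. Then $\rho(Z)\le\sigma$ implies
$$K\|Z\|\le\frac q{1-q}.$$

*Proof:* By (3), $Z=\sum_wc_w(\sigma/r)^{|w|}x_w$ with $\sum_{|w|=k}|c_w|\le m^{k/2}$. Moreover, $K\|x_w\|\le(bK)^{|w|}$. Sum over $k$. ∎

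## V. THE INITIAL TRAJECTORY

We now take $n=\dim\mathfrak g$. The set of all loops is too large to search, but a basis that passes polynomially many tests is enough.

We use the following result of [13]. From a finite list in $\mathbb R^n$ one can select a basis of its span in which every member of the list has coordinates of modulus at most $2$. The number of operations is polynomial in $n$ and in the length of the list.

Choose each $S_{k+1}$ from $T_k$ in this way. Then (10) holds and $S_{k+1}$ has at most $n$ elements. By Proposition 4.2, the seed vectors are a basis of $\mathfrak g$.

A *frame* is a list of $n$ loops of level at most $J$ whose vectors $Y_1,\dots,Y_n$ are a basis. Its *test loops* are:

- the seeds;
- the level-one loops with empty word, whose vectors are $x_i/2$;
- the composites of each pair of frame loops whose levels sum to at most $J$.

Start with the seeds as the frame. If the vector of a test loop has a coordinate of modulus greater than $2$, put that loop in the corresponding position of the frame. Recompute the test loops and repeat.

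**Proposition 5.1:** The procedure stops after at most $nJ$ exchanges. Let $\|\cdot\|_Y$ be the $\ell^1$ norm of the coordinates in the final frame, and put $K=2n(\kappa+1)$. Then
$$\|[V,V']\|_Y\le K\|V\|_Y\|V'\|_Y,\qquad \|x_i\|_Y\le4n,\qquad \|V\|_R\le\|V\|_Y. \tag{11}$$

*Proof:* Compute determinants in coordinates orthonormal for $\|\cdot\|_R$. Proposition 4.2 shows that the seed matrix has smallest singular value at least $2^{-J}$. The initial determinant therefore has modulus at least $2^{-nJ}$. Each exchange more than doubles this modulus. By (9) and Hadamard's inequality, it never exceeds one. This bounds the number of exchanges.

At termination, every test vector has $\|\cdot\|_Y$-norm at most $2n$. This gives $\|x_i\|_Y\le4n$. Applied to the seeds, and combined with Proposition 4.2, it also gives
$$\|V\|_R\le2^{-J}\ \Longrightarrow\ \|V\|_Y\le2n. \tag{12}$$

Consider two frame loops, of levels $j\le k$. If $j+k\le J$, their composites are test loops. If $j+k>J$, then (9) and (12) apply to their composites. In both cases $\|Y_p''\|_Y\le2n$. Proposition 4.1 and (12) now show that the bracket of the two frame vectors has norm at most $2n\kappa+2n=K$. Bilinearity gives the first bound in (11). The last bound follows from (9). ∎

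Each round tests $O(n^2J)$ words of at most $J^2$ letters. The whole construction therefore takes polynomially many operations, with a bound that does not depend on the numerical data.

Let the frame loops be $(g_j,i_j)$, of levels $k_j$. Define
$$F(a)=\prod_{j=1}^n g_j\exp\big(a_j2^{-k_j}x_{i_j}\big)g_j^{-1}=\exp(a_1Y_1)\cdots\exp(a_nY_n). \tag{13}$$
Let $u_a$ execute the letters of (13) in order, each in unit time. This control is affine in $a$ and has at most $N$ pieces, and $F(0)=e$. If all $|a_j|\le1$, its length is at most
$$n(2J^2+1)\,r\le3nJ^2r\le\Gamma\sigma. \tag{14}$$

## VI. THE NEWTON ITERATION IN DETAIL

In this section identify $a\in\mathbb R^n$ with $\sum_ja_jY_j$, and use the norm $\|V\|=K\|V\|_Y$. By (11), $\|[V,V']\|\le\|V\|\|V'\|$.

Let $M(a)=F(a)^{-1}DF(a)$. Its $j$th column is
$$\exp(-a_n\mathrm{ad}_{Y_n})\cdots\exp(-a_{j+1}\mathrm{ad}_{Y_{j+1}})\,Y_j.$$
An $\ell^1$ operator norm is the largest norm of a column. Therefore
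$$\|M(a)-I\|\le\exp\|a\|-1,\qquad \|M(a+h)-M(a)\|\le\|h\|\exp(\|a\|+\|h\|). \tag{15}$$

**Proposition 6.1:** Suppose that $\|a\|\le1/6$ and $F(a)^{-1}g_f=\exp E$ with $\varepsilon=\|E\|\le1/16$. Then $h=M(a)^{-1}E$ is defined, $\|h\|\le\frac54\varepsilon$, and
$$F(a+h)^{-1}g_f=\exp E^+,\qquad \|E^+\|\le4\varepsilon^2.$$

*Proof:* The first bound in (15) gives $\|M(a)^{-1}\|\le5/4$. The second gives
$$\int_0^1\|M(a+th)h-E\|\,dt\le\tfrac12\|h\|^2\exp(\|a\|+\|h\|)\le\varepsilon^2. \tag{16}$$

Join $e$ to $F(a+h)^{-1}g_f$ by two arcs. The first is
$$t\mapsto F(a+h)^{-1}F(a+(1-t)h),\qquad 0\le t\le1,$$
with left-trivialized velocity $-M(a+(1-t)h)h$. The second continues with constant left-trivialized velocity $E$ for unit time.

By (16), the integral of the velocity has norm at most $\varepsilon^2$, and the total length is at most $2\varepsilon+\varepsilon^2\le1/4$. Lemma A.1(b) gives
$$\|E^+\|\le\varepsilon^2+\tfrac12(2\varepsilon+\varepsilon^2)^2\le4\varepsilon^2.\qquad∎$$

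*Proof of Theorem 2.2:* Section V gives the construction and property 1. Apply Proposition 4.3 to $\|\cdot\|_Y$, with $b=4n$. By (6), $q=1/17$, so $\|Z\|\le1/16$. In particular, $Z\in\mathfrak g_\pi$ and $E_0=Z$.

Proposition 6.1 gives inductively
$$4\|E_i\|\le4^{-2^i},\qquad \|a^i\|\le\frac54\cdot\frac1{16}\cdot\frac43<\frac16.$$
Each residual lies in $\mathfrak g_\pi$, so it is the logarithm used by the algorithm. The steps are summable. Hence $a^i\to a_*$, and $F(a_*)=g_f$ by continuity. The residual bound follows from (11), and the length bound from (14). ∎

*Proof of Theorem 2.1:* We may assume $Z\ne0$. Theorem 2.2 with $\sigma=\rho(Z)$ gives the upper bound, and its proof shows that $Z\in\mathfrak g_\pi$.

Suppose that a control of length $\ell<\rho(Z)/8$ ends at $\exp Z$. Proposition 3.2 gives $Z'\in\mathfrak g_\pi$ with $\exp Z'=\exp Z$ and $\rho(Z')\le8\ell$. Injectivity gives $Z'=Z$, which contradicts $8\ell<\rho(Z)$.

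For the last assertion, take a control ending at $g$ with $8\Gamma\ell\le R_0$ and apply Proposition 3.2. ∎

The bound on the number of pieces also allows us to control accelerations.

**Corollary 6.2:** Let $g_f=\exp Z$ with $2\Gamma\rho(Z)\le R_0$. For the system $\dot g=gBv$, $\dot v=u$, $|u|\le1$, the algorithm yields a rest-to-rest motion from $e$ to $g_f$ whose duration is at most $4\sqrt{N\Gamma}$ times the minimum.

*Proof:* A rest-to-rest motion of duration $T$ satisfies $|v(t)|\le\min(t,T-t)$. Thus $T\ge2\sqrt{d(g_f)}$. A constant piece of length $\ell$ can be traversed from rest to rest in time $2\sqrt\ell$. The control $u_{a_*}$ has at most $N$ pieces, of total length at most $16\Gamma d(g_f)$. The Cauchy–Schwarz inequality bounds the total time by $8\sqrt{N\Gamma d(g_f)}$. ∎

## VII. SYSTEMS ON MANIFOLDS

This section proves Theorem 2.3. Let $G$ be the simply connected free nilpotent group of step $s$ on $X_1,\dots,X_m$. Let $\Pi$ be the linear map from $\mathfrak g$ to vector fields with $\Pi X_w=f_w$ for $|w|\le s$. The number $n$ is now the dimension of the manifold.

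We work in a chart about $x_0$. Constants in $O(\cdot)$ may depend on the vector fields and on $n,m,s$. Three standard facts are used.

**(F1)** The map $Z\mapsto\exp(\Pi Z)(x_0)$ is a submersion at $0$. This is the rank hypothesis.

**(F2)** If a control of length $\ell$ ends at $\exp Z$ in $G$, then on the manifold it ends at $\exp(\Pi Z)(x_0)+O(\ell^{s+1})$. This is the truncated Chen–Strichartz expansion [16].

**(F3)** Let $g$ be a word with a bounded number of letters. Let $\varphi$ be the local diffeomorphism produced by the same control on the manifold. If $\|V\|_R=O(1)$, then
$$(\varphi^*\Pi V)(x_0)=\Pi(\mathrm{Ad}_gV)(x_0)+O(r^{s+1}).$$
This follows by expanding the pull-back by each flow in its Taylor series. The component of $V$ of degree $k$ is $O(r^k)$, so all terms of degree above $s$ are $O(r^{s+1})$.

### A. The Upper Bound

Let $\sigma$ be small and let $\rho(Z)\le\sigma$. We show that $\exp(\Pi Z)(x_0)$ is reached with length at most $\Gamma\sigma$.

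Apply Section IV with $S_{k+1}=T_k$. Let $\mathcal D$ be the absolutely convex hull of the vectors of *all* loops of level at most $J$. By Proposition 4.2 it contains $2^{-J}\mathcal B_R$. By (9) it contains the vectors of all loops of level at most $2J$.

Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\mathcal D$, and put $K_0=\kappa+1$. Proposition 4.1 gives
$$\|[V,V']\|_{\mathcal D}\le K_0\|V\|_{\mathcal D}\|V'\|_{\mathcal D},\qquad \|x_i\|_{\mathcal D}\le2.$$
Proposition 4.3, with $q=1/(68n^2)$, gives
$$\|Z\|_{\mathcal D}\le\frac1{67n^2K_0}. \tag{17}$$

The loop vectors of level at most $J$ form a compact set. Choose $n$ of them, $Y_1,\dots,Y_n$, to maximize the modulus of the determinant of $\Pi Y_1(x_0),\dots,\Pi Y_n(x_0)$. This determinant is nonzero by the rank hypothesis. Let $|\cdot|_0$ be the $\ell^1$ norm of the coordinates in this basis of the tangent space. Cramer's rule gives
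$$|\Pi V(x_0)|_0\le n\|V\|_{\mathcal D}. \tag{18}$$

The image of $\mathcal B_R$ under $V\mapsto\Pi V(x_0)$ contains a Euclidean ball of radius a constant times $r^s$. Since $2^{-J}\mathcal B_R\subset\mathcal D$, it follows from (18) that an error $O(r^{s+1})$ has $|\cdot|_0$-norm $O(r)$.

Let $\varphi_a$ be the local diffeomorphism produced by the word (13), and put $\Psi(a)=\varphi_a(x_0)$. Then $\Psi(0)=x_0$. Restrict $a$ to the region
$$|a|_1\le\frac1{8nK_0}.$$
Every partial product $P_j=\exp(a_1Y_1)\cdots\exp(a_jY_j)$, with $P_0=e$, then satisfies
$$\|\mathrm{Ad}_{P_j}-I\|_{\mathcal D}\le\exp\Big(\frac1{8n}\Big)-1\le\frac1{7n}.$$
By (F3),
$$D\varphi_a(x_0)^{-1}\,\partial_j\Psi(a)=\Pi(\mathrm{Ad}_{P_{j-1}}Y_j)(x_0)+O(r^{s+1}).$$
By (18), the matrix with these columns is within $1/7+O(r)$ of the identity in the $\ell^1$ operator norm. For small $\sigma$, its inverse has norm at most $2$. Similarly, (F3), (17), and (18) give
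$$\big|D\varphi_a(x_0)^{-1}\,\Pi Z(\Psi(a))\big|_0\le\frac87\cdot\frac1{67nK_0}+O(r)\le\frac1{50nK_0}.$$

Hence the solution of
$$\dot a=D\Psi(a)^{-1}\,\Pi Z(\Psi(a)),\qquad a(0)=0,$$
satisfies $|\dot a|_1\le1/(25nK_0)$. It stays in the region up to time one. The curve $\Psi(a(t))$ is an integral curve of $\Pi Z$, so
$$\Psi(a(1))=\exp(\Pi Z)(x_0).$$
By (14), the corresponding control has length at most $\Gamma\sigma$.

By (F1), $\rho_0(x)\to0$ as $x\to x_0$. Letting $\sigma$ decrease to $\rho_0(x)$ proves the upper bound near $x_0$.

### B. The Lower Bound

Let a control of small length $\ell$ end at $x$. By Proposition 3.2, the same control ends in $G$ at $\exp Z$ with $\|Z\|_{8\ell}\le1/4$. By (F1) and (F2), there is $\Delta=O(\ell^{s+1})$ with
$$x=\exp\big(\Pi(Z+\Delta)\big)(x_0).$$
Since $\|\Delta\|_{8\ell}=O(\ell)$, we have $\|Z+\Delta\|_{8\ell}\le1$ for small $\ell$. Thus $\rho_0(x)\le8\ell$.

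The upper bound shows that $d_0(x)$ is small near $x_0$. We may therefore let $\ell$ decrease to $d_0(x)$. This completes the proof of Theorem 2.3. ∎

## VIII. WORKED EXAMPLE

Consider the chained system of step $s\ge2$. Its Lie algebra has basis $X_1,V_1,\dots,V_s$, with $X_2=V_1$. The nonzero brackets are $[X_1,V_k]=V_{k+1}$ for $k<s$. Thus $n=s+1$ and $m=2$.

At each depth $k\ge2$, exactly two of the $X_w$ are nonzero, namely $\pm V_k$. Hence
$$W(R)=\mathrm{diag}(R^2,R^2,2R^4,\dots,2R^{2s}).$$
For $Z=\eta X_1+\sum_k\zeta_kV_k\neq0$, the number $\rho(Z)$ is the positive root of
$$\frac{\eta^2+\zeta_1^2}{R^2}+\sum_{k=2}^s\frac{\zeta_k^2}{2R^{2k}}=1.$$
This scalar equation determines the cost of every target up to a factor polynomial in $s$. The algorithm reaches the target with $O(s^3\log^2s)$ constant pieces.

The example also shows that a polynomial loss in Theorem 2.1 cannot be avoided. In the coordinates $g=\exp(\sum_kz_kV_k)\exp(yX_1)$, the system reads
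$$\dot y=u_1,\qquad \dot z_k=\frac{y^{k-1}}{(k-1)!}\,u_2.$$
Along a unit-speed trajectory, $|y(t)|\le t$. A control of length $\ell$ therefore gives $|z_s|\le\ell^s/s!$. It follows that
$$d(\exp V_s)\ge(s!)^{1/s}\ge s/3,\qquad\text{while}\qquad\rho(V_s)\le1.$$
So $\Gamma$ cannot be replaced by any quantity smaller than $s/3$.

**Remark 8.1:** Circles introduce a different difficulty. On $\mathbb R^n/\mathbb Z^n$ with invertible $B$,
$$d(\exp Z)=\min_{k\in\mathbb Z^n}|B^{-1}(Z-k)|.$$
This is the closest vector problem. It is NP-hard to approximate within $n^{c/\log\log n}$ for some $c>0$ [17], and no polynomial-time algorithm with a polynomial ratio is known. A version of Theorem 2.2 for all targets on all Lie groups would have to include this problem.

## IX. CONCLUSION

For driftless left-invariant systems, we have given a Gramian formula for the cost of each target and a starting trajectory from which a Newton iteration attains that cost up to a polynomial factor. Both results are global on simply connected nilpotent groups. On other connected groups with no central circle they hold within an explicit radius. The closure property of weighted loops also gives a polynomial constant in the local ball–box theorem for smooth driftless systems.

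Several questions remain. The exponents in (5) are far from the lower bound of Section VIII, and we make no claim of practical efficiency for these constants. Complexity is counted in exact operations, and rounding errors have not been analyzed. Theorem 2.3 supplies neither an explicit neighborhood nor a complexity bound. Apart from Corollary 6.2, systems with drift are not covered.

## APPENDIX
## THE LOGARITHM OF A CURVE

**Lemma A.1:** Let $\dot g=g\xi$ and $g(0)=e$ on a compact interval, with $\xi$ integrable. Fix a norm on $\mathfrak g$ and put $\ell=\int\|\xi\|\,dt$.

(a) If $\int\|\mathrm{ad}_\xi\|\,dt\le1/4$, then the endpoint is $\exp Z$ with $\|\mathrm{ad}_Z\|<1/2$ and $\|Z\|\le1.3\,\ell$.

(b) If $\|[V,V']\|\le\|V\|\|V'\|$ for all $V,V'$, and $\ell\le1/4$, then in addition $\|Z-\int\xi\,dt\|\le\ell^2/2$.

*Proof:* Let $\psi(x)=x/(1-\exp(-x))$, and solve
$$\dot Z=\psi(\mathrm{ad}_Z)\,\xi,\qquad Z(0)=0.$$
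As long as $\|\mathrm{ad}_Z\|\le1/2$, the formula for the derivative of the exponential map gives $\exp Z(t)=g(t)$.

The linear Taylor coefficient of $\psi$ is $1/2$. Its coefficient of order $k\ge2$ has modulus at most $4/(2\pi)^k$. Therefore
$$\|\psi(\mathrm{ad}_Z)-I\|\le0.6\,\|\mathrm{ad}_Z\|, \tag{19}$$
and in particular $\|\dot Z\|\le1.3\|\xi\|$.

Under the hypothesis of (a), $\|\mathrm{Ad}_{g(t)}-I\|\le\exp(1/4)-1<0.285$. Since $1/2<\ln2$, the operator $\mathrm{ad}_Z$ equals the logarithmic series of $\mathrm{Ad}_{g(t)}$. Its norm is thus at most $-\ln0.715<0.34$. The bound $1/2$ is never reached, and the solution continues over the whole interval. This proves (a).

In case (b), part (a) applies, and
$$\|\mathrm{ad}_{Z(t)}\|\le\|Z(t)\|\le1.3\int_0^t\|\xi\|.$$
Integrating (19) gives $\|Z-\int\xi\|\le0.39\,\ell^2$. ∎

## REFERENCES

[1] J. Hauser, "A projection operator approach to the optimization of trajectory functionals," in *Proc. 15th IFAC World Congress*, 2002.

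[2] A. Saccon, J. Hauser, and A. P. Aguiar, "Optimal control on Lie groups: The projection operator approach," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] G. I. Boutselis and E. Theodorou, "Differential dynamic programming on Lie groups: Derivation, convergence analysis and numerical results," arXiv:1809.07883.

[4] L. Weigl and A. Schiela, "A Lagrange-Newton method for solving optimal control problems on manifolds," arXiv:2610.06310.

[5] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[6] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*. Birkhäuser, 1996.

[7] G. Lafferriere and H. J. Sussmann, "A differential geometric approach to motion planning," in *Nonholonomic Motion Planning*. Kluwer, 1993.

[8] Y. Chitour, F. Jean, and R. Long, "A global steering method for nonholonomic systems," *J. Differential Equations*, vol. 254, 2013.

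[9] B. Stovall and B. Street, "Coordinates adapted to vector fields: Canonical coordinates," *Geom. Funct. Anal.*, vol. 28, 2018.

[10] N. Eldredge, M. Gordina, and L. Saloff-Coste, "Left-invariant geometries on SU(2) are uniformly doubling," *Geom. Funct. Anal.*, vol. 28, 2018.

[11] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[12] E. D. Sontag, "Control of systems without drift via generic loops," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[14] P. Benner and T. Damm, "Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems," *SIAM J. Control Optim.*, vol. 49, 2011.

[15] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

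[16] R. S. Strichartz, "The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations," *J. Funct. Anal.*, vol. 72, 1987.

[17] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, vol. 23, 2003.
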